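# A Square-Root Threshold for Evaluating Generative Losses from Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Tu, Wu, Yuan and Tao observed that quantum samples $\sum_x\sqrt{\mathbb Q(x)}|x\rangle$ allow one loss, the squared Hellinger distance, to be evaluated at a cost independent of the dimension. Here we determine how far this advantage extends. Consider any $[0,1]$-valued loss that is 1-Lipschitz in total variation, with no symmetry or additive form assumed. If $m$ quantum samples evaluate it with mean error $\eta$ on every target, then the plug-in estimate from $O(\eta^{-5}m\ln^3 (2m))$ classical samples has mean error $O(\sqrt\eta)$. We find the corresponding error for every concave modulus of continuity $\omega$ and show that it is optimal up to a constant factor. This error vanishes with $\eta$ exactly when $\liminf_{\delta\to0}\omega(\delta)/\sqrt\delta=0$, so the Hellinger loss lies on the threshold. We further prove that, among bounded $f$-divergences, only multiples of this loss admit dimension-independent generalization from quantum samples on arbitrary targets. All results concern worst-case numbers of samples or queries, not running time.

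## I. Introduction

A generative model is trained by comparing its distribution $\mathbb P_\theta$ with a target $\mathbb Q$, and the choice of loss largely decides how much data this takes. The maximum mean discrepancy (MMD) [1] can be estimated from a number of samples independent of the dimension. The total variation, Jensen–Shannon and Wasserstein distances behind adversarial training [2] are more discriminating, but on $N$ bits they can require exponentially many samples.

Quantum circuit Born machines (QCBMs) [3] may receive the target in a stronger form, as copies of the *quantum sample* $|\mathbb Q\rangle=\sum_x\sqrt{\mathbb Q(x)}|x\rangle$. Du et al. [4] based a generalization advantage on such direct access. For pure states, their Lemma 1 uses a distribution-dependent "quantum kernel" under which the squared MMD becomes
$$\mathcal L_{\rm Hel}(\mathbb P,\mathbb Q)=2-2\sum_x\sqrt{\mathbb P(x)\mathbb Q(x)} .$$
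This is determined by the overlap of $|\mathbb P\rangle$ and $|\mathbb Q\rangle$, so a swap test evaluates it. They leave other losses open.

Earlier limitations of quantum samples address particular tasks. Quantum examples save only a constant factor in distribution-independent PAC learning [5]. Lower bounds are known for approximate counting and support size [6, 7], and for testing monotonicity and other properties [8]. For classical samples, Valiant [9] treats all continuous properties that are invariant under relabeling. Generative losses usually lack this invariance, and without it a quantum learner can exploit interference between labels in arbitrary ways. Two questions therefore remain. Which losses can be evaluated much more cheaply from quantum samples? And which of them give better generalization?

We answer the first question in terms of the modulus of continuity $\omega$ of the loss in total variation. Suppose $m$ quantum samples evaluate the loss with mean error $\eta$ on every target. Then $\mathrm{poly}(1/\eta)\,m\ln^3(2m)$ classical samples evaluate it with mean error $O(\kappa_\omega(\eta))$, where
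$$\kappa_\omega(\eta)=\min_{0<\delta\le1}\frac{\eta+\omega(\delta)}{\sqrt\delta}.\tag{1}$$
The classical method simply inserts the empirical distribution into the loss. For every $\omega$ and every small $\eta$, an example shows that Eq. (1) is optimal up to a constant. To our knowledge, this is the first dequantization of quantum samples that holds for arbitrary Lipschitz functionals. We answer the second question for bounded $f$-divergences on arbitrary targets. The loss $\mathcal L_{\rm Hel}$ gives an exponential advantage, while every divergence that is not a multiple of it requires exponentially many quantum samples for a QCBM with one trainable gate.

Sec. II treats loss evaluation and Sec. III treats generalization. Sec. IV gives applications, and Sec. V concludes. Two proofs are deferred to the Supplementary Material (SM).

## II. Loss evaluation for QCBM

All distributions live on $D=2^N$ points, and $\mathrm{TV}(\mathbb Q,\mathbb Q')=\frac12\|\mathbb Q-\mathbb Q'\|_1$. We write $m$ for the number of quantum samples and $\mathbb Q^n$ for the empirical distribution of $n$ classical samples. Ref. [4] also considers copies of $\sum_x\mathbb Q(x)|x\rangle\langle x|$, which are the same as classical samples.

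A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. It satisfies $\omega(\delta)\ge\delta$ on $[0,1]$ and $\omega(t\delta)\le t\omega(\delta)$ for $t\ge1$.

**Definition 1.** Let $\varphi$ map distributions to $[0,1]$. It *has modulus* $\omega$ if $|\varphi(\mathbb Q)-\varphi(\mathbb Q')|\le\omega(\mathrm{TV}(\mathbb Q,\mathbb Q'))$ for all $\mathbb Q,\mathbb Q'$. It is *$(m,\eta)$-evaluable* if some joint measurement on $|\mathbb Q\rangle^{\otimes m}$ returns $Z\in[0,1]$ with $\mathbb E|Z-\varphi(\mathbb Q)|\le\eta$ for every $\mathbb Q$.

The main examples are $\varphi=\mathcal L(\mathbb P_\theta,\cdot)$ and $\varphi=\inf_\theta\mathcal L(\mathbb P_\theta,\cdot)$ for a loss $\mathcal L$.

We describe random targets by unnormalized amplitudes. For $a\in[0,\infty)^D$, let $a^2$ be the entrywise square and $\mathbb Q_a=a^2/\|a\|_2^2$, with $\mathbb Q_0$ uniform. The triangle inequality gives, for $a\ne0$,
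$$\mathrm{TV}(\mathbb Q_a,\mathbb Q_{a'})\le\|a^2-a'^2\|_1/\|a\|_2^2.\tag{2}$$
Call a random vector $a$ *$b$-admissible* if its coordinates are independent and nonnegative, every nonconstant coordinate lies in $[0,b]$, and $3/4\le\mathbb E\|a\|_2^2\le1$. Then $\mathrm{Var}\|a\|_2^2\le b^2$. If $16b^2\le\delta$, Chebyshev's inequality and Eq. (2) give, for any $a'$ coupled to $a$,
$$\Pr(\|a\|_2^2<\tfrac12)\le\delta,\qquad \mathbb E\,\mathrm{TV}(\mathbb Q_a,\mathbb Q_{a'})\le\delta+2\,\mathbb E\|a^2-a'^2\|_1.\tag{3}$$

The following lemma says that, after a small perturbation of the target, quantum samples reveal only two moments of each small amplitude.

**Lemma 1.** There is a universal constant $c_0\in(0,1/50]$ with the following property. Let $m\ge1$, $0<\delta\le1/10$ and $b^2\le c_0\delta^3/(m\ln^3(2m))$. Let $a,a'$ be $b$-admissible, with $\mathbb Ea_x=\mathbb Ea'_x$ and $\mathbb Ea_x^2=\mathbb Ea_x'^2$ for all $x$. Then there are random distributions $\tilde{\mathbb Q}$ and $\tilde{\mathbb Q}'$, coupled to $a$ and $a'$ respectively, such that
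$$\mathbb E\,\mathrm{TV}(\mathbb Q_a,\tilde{\mathbb Q})\le3\delta,\qquad\mathbb E\,\mathrm{TV}(\mathbb Q_{a'},\tilde{\mathbb Q}')\le3\delta,$$
$$\tfrac12\Big\|\mathbb E|\tilde{\mathbb Q}\rangle\langle\tilde{\mathbb Q}|^{\otimes m}-\mathbb E|\tilde{\mathbb Q}'\rangle\langle\tilde{\mathbb Q}'|^{\otimes m}\Big\|_1\le13\delta .$$

The proof is in SM A. It builds on classical moment matching [9–11] and on the reduction from coherent states to copies used in [8]. The third power of the logarithm has the same origin as the $\log^{3/2}$ rate for one-sided Gaussian means [12].

Lemma 1 preserves the first moments $\mathbb Ea_x$, which carry the coherence of the quantum sample. Our main step removes this coherence as well.

**Theorem 1.** There is a universal constant $C$ with the following property. Let $\varphi$ have modulus $\omega$ and be $(m,\eta)$-evaluable. For every $\delta\in(0,1]$, every $n\ge C\delta^{-5}m\ln^3(2m)$ and every $\mathbb Q$,
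$$\mathbb E|\varphi(\mathbb Q^n)-\varphi(\mathbb Q)|\le C\,\frac{\eta+\omega(\delta)}{\sqrt\delta}.$$

*Proof of Theorem 1.* We connect $\mathbb Q$ to $\mathbb Q^n$ by a chain of random targets. Rotating the amplitudes through an angle $\gamma$ into empty coordinates changes the first moments at order $\gamma$, but moves probability only of order $\gamma^2$. As in the quantum Zeno effect [13], many small rotations are therefore cheap.

Take $C=\max(90,2/c_0)$. We may assume $\delta\le1/10$, since otherwise the bound exceeds 1. Fix $\mathbb Q$ and set $b^2=2/(n\delta^2)$, which meets the condition of Lemma 1. For a random vector $a$, define
$$G(a)=\mathbb E|\varphi(\mathbb Q_a)-\varphi(\mathbb Q)|.$$

*Two kinds of moves.* Let $a,a'$ be $b$-admissible. Suppose first that their coordinates have the same first two moments. Run the quantum estimator on the targets $\tilde{\mathbb Q},\tilde{\mathbb Q}'$ of Lemma 1. The two expectations of $|Z-\varphi(\mathbb Q)|\in[0,1]$ differ by at most $13\delta$. By evaluability and Jensen's inequality, they lie within $\eta+\omega(3\delta)$ of $G(a)$ and $G(a')$ respectively. Hence
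$$|G(a)-G(a')|\le2\eta+19\,\omega(\delta).\tag{4}$$
Suppose instead that $\mathbb E\|a^2-a'^2\|_1\le5\delta$ under some coupling. Then Eq. (3) gives
$$|G(a)-G(a')|\le11\,\omega(\delta).\tag{5}$$

*The end of the chain.* Let $K_x$ be independent Poisson variables with means $\lambda_x=n\mathbb Q(x)$. Call $x$ *light* if $0<\lambda_x\le\delta^{-2}$. Define $a^*$ by
$$(a^*_x)^2=\begin{cases}\min(K_x,2\delta^{-2})/n,&x\text{ light},\\ \mathbb Q(x),&\text{otherwise},\end{cases}$$
and put $q_x=\mathbb E(a_x^*)^2$.

For light $x$, apply $(u-c)_+\le u^2/(4c)$ with $u=K_x-\lambda_x$ and $c=2\delta^{-2}-\lambda_x$. This gives $\mathbb E(K_x-2\delta^{-2})_+\le\delta^2\lambda_x$. Thus $\|q-\mathbb Q\|_1\le\delta^2$, and $a^*$ is $b$-admissible. For the other $x$, we have $\mathbb E|K_x/n-\mathbb Q(x)|\le\sqrt{\mathbb Q(x)/n}\le\delta\,\mathbb Q(x)$.

Generate $K$ and $\mathbb Q^n$ from prefixes of one sample sequence, of lengths $\mathrm{Poi}(n)$ and $n$. Then $\mathbb E\|K/n-\mathbb Q^n\|_1\le n^{-1/2}\le\delta$. Altogether $\mathbb E\|(a^*)^2-\mathbb Q^n\|_1\le3\delta$, and Eq. (2) yields
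$$\mathbb E|\varphi(\mathbb Q^n)-\varphi(\mathbb Q)|\le G(a^*)+3\,\omega(\delta).\tag{6}$$

*The chain.* Let $R=\lceil\delta^{-1/2}\rceil$. Coordinates that are not light stay equal to $\sqrt{\mathbb Q(x)}$ throughout. For light $x$, the variable $a_x^*$ is nonconstant, so there is a unique $\gamma_x\in(0,\pi/(2R))$ with
$$\mathbb Ea^*_x=\sqrt{q_x}\cos(R\gamma_x).$$
For each $j\in\{0,\dots,R\}$, take independent Bernoulli variables $I_x$ with means $\cos^2(j\gamma_x)$. Set
$$a^{(j)}_x=\sqrt{q_x}\,\frac{I_x}{\cos(j\gamma_x)},\qquad 
c^{(j)}_x=\sqrt{q_x}\left(\frac{I_x\cos\gamma_x}{\cos(j\gamma_x)}+\frac{(1-I_x)\sin\gamma_x}{\sin(j\gamma_x)}\right),$$
where $c^{(j)}$ is defined only for $j\ge1$.

These vectors are $b$-admissible. Indeed, $a_x^*\le b$ implies $q_x\le b\,\mathbb Ea_x^*$, so $\sqrt{q_x}/\cos(j\gamma_x)\le\sqrt{q_x}/\cos(R\gamma_x)\le b$. Also $\sin\gamma_x\le\sin(j\gamma_x)$, and both second moments equal $q_x$. Direct calculation gives
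$$\mathbb Ea_x^{(j)}=\sqrt{q_x}\cos(j\gamma_x),\qquad \mathbb Ec_x^{(j)}=\sqrt{q_x}\cos((j-1)\gamma_x),$$
$$\mathbb E\big|(c_x^{(j)})^2-(a_x^{(j)})^2\big|=2q_x\sin^2\gamma_x\le5\delta q_x .$$

Therefore Eq. (4) applies to each pair $(a^{(j-1)},c^{(j)})$ and to $(a^{(R)},a^*)$, while Eq. (5) applies to each pair $(c^{(j)},a^{(j)})$. The vector $a^{(0)}=\sqrt q$ is deterministic, and $G(a^{(0)})\le\omega(\delta)$ by Eq. (2). Summing along the chain and using Eq. (6), we obtain
$$\mathbb E|\varphi(\mathbb Q^n)-\varphi(\mathbb Q)|\le(R+1)\big(2\eta+30\,\omega(\delta)\big)\le90\,\frac{\eta+\omega(\delta)}{\sqrt\delta}.\qquad\square$$

For $\eta\le1$ we have $\kappa_\omega(\eta)\le2$, so the minimizer in Eq. (1) is at least $\eta^2/4$. The error $C\kappa_\omega(\eta)$ is thus reached with $\mathrm{poly}(1/\eta)\,m\ln^3(2m)$ samples. The next theorem shows that no classical estimator improves this error in general.

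**Theorem 2.** For every modulus $\omega$, every $\eta\in(0,1/16]$ and every $N\ge2$, there is a $(\lceil\eta^{-2}\rceil,\eta)$-evaluable $\varphi$ with modulus $\omega$ such that every estimator using at most $\sqrt D/4$ classical samples has mean error at least $\kappa_\omega(\eta)/40$ on some target.

*Proof of Theorem 2.* Write $\kappa=\kappa_\omega(\eta)$, so that $2\sqrt\eta\le\kappa\le2$. Let $B(\mathbb Q)=\sum_x\sqrt{\mathbb Q(x)/D}$. By Cauchy–Schwarz,
$$|B(\mathbb Q)-B(\mathbb Q')|\le\|\sqrt{\mathbb Q}-\sqrt{\mathbb Q'}\|_2\le\sqrt{2\,\mathrm{TV}(\mathbb Q,\mathbb Q')}.\tag{7}$$
By the definition of $\kappa$, the function $g=\kappa B/4$ then satisfies $|g(\mathbb Q)-g(\mathbb Q')|\le\eta/2+\omega(\mathrm{TV}(\mathbb Q,\mathbb Q'))$. Put
$$\varphi(\mathbb Q)=\min_{\mathbb Q'}\big[g(\mathbb Q')+\omega(\mathrm{TV}(\mathbb Q,\mathbb Q'))\big].$$
This function has modulus $\omega$, because $\omega$ is subadditive. It is invariant under relabeling, and $\max(0,g-\eta/2)\le\varphi\le g$.

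Measuring $|\mathbb Q\rangle$ in the Hadamard basis returns $0^N$ with probability $B^2$. The frequency $\hat p$ of this outcome in $m$ trials satisfies $\mathbb E|\sqrt{\hat p}-B|\le m^{-1/2}$. Hence $\kappa\sqrt{\hat p}/4$ estimates $\varphi$ with mean error at most $\eta$ when $m\ge\eta^{-2}$.

Now compare the uniform distribution, which has $B=1$, with the uniform distribution on a random set of size $D/4$, which has $B=1/2$. Their values of $\varphi$ differ by at least $\kappa/8-\eta/2\ge\kappa/16$. In both cases, at most $\sqrt D/4$ samples are distinct with probability at least $7/8$, and conditionally on this they form a uniform tuple of distinct points. The two mean errors of any estimator therefore sum to at least $\frac78\cdot\frac\kappa{16}$. $\square$

The two theorems have three implications.

First, the threshold is exact. If $\liminf_{\delta\to0}\omega(\delta)/\sqrt\delta=0$, then $\kappa_\omega(\eta)\to0$ as $\eta\to0$. Any desired classical accuracy then follows from a sufficiently accurate quantum evaluation, with overhead $O(\ln^3(2m))$ at fixed accuracies. If the lower limit is positive, Eq. (7) shows that a fixed multiple of $B$ has modulus $\omega$. This functional is $(\lceil\eta^{-2}\rceil,\eta)$-evaluable for every $\eta$, yet needs $\Omega(\sqrt D)$ classical samples at a constant accuracy. Up to an affine map, it is the loss of Ref. [4] for the uniform model.

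Second, for $\omega(\delta)=\delta^\alpha$ on $[0,1]$ with $1/2<\alpha\le1$, the optimal classical error is of order $\eta^{1-1/(2\alpha)}$. In particular, the passage from $\eta$ to $\sqrt\eta$ for Lipschitz losses cannot be avoided.

Third, after rescaling, the dequantized side contains total variation, Wasserstein distances on bounded spaces, and every integral probability metric with bounded critics. It also contains the Jensen–Shannon divergence, whose modulus is $O(\delta\ln(2/\delta))$ by Eq. (B1).

**Remark.** If $\mathbb P_\theta$ is also given through quantum samples, Theorem 1 can be applied to one argument at a time. Some logarithmic overhead is necessary: at any fixed accuracy, $O(D/\ln D)$ classical samples estimate the distance to uniformity [10], whereas the plug-in estimate needs $\Omega(D)$.

## III. Generalization of QCBM

A QCBM has $\mathbb P_\theta(x)=|\langle x|U(\theta)|0^N\rangle|^2$, where $U(\theta)$ contains $N_{gt}\ge1$ trainable gates, each acting on at most $k$ qubits. We treat $k$ as a constant. A volume argument, as in [14], gives an $\epsilon$-net of $\{U(\theta)\}$ in operator norm with logarithmic size
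$$O\big(N_{gt}\ln(2N_{gt}/\epsilon)\big),\qquad 0<\epsilon\le1.\tag{8}$$
It is also an $\epsilon$-net for $\mathbb P_\theta$ in total variation and for $\sqrt{\mathbb P_\theta}$ in $\ell_2$.

Following [4], the *generalization error* of a learner that outputs $\hat\theta$ is
$$\mathfrak R=\mathcal L(\mathbb P_{\hat\theta},\mathbb Q)-\inf_\theta\mathcal L(\mathbb P_\theta,\mathbb Q).$$
In [4] the quantum learner minimizes the exact loss. Here it is charged for each copy of $|\mathbb Q\rangle$.

**Corollary 1.** Let $\mathcal L\in[0,1]$ be 1-Lipschitz in total variation in each argument. Suppose that $\mathcal L(\mathbb P_\theta,\cdot)$ is $(m,\eta)$-evaluable for every $\theta$, with $0<\eta\le1$. Then
$$n=O\big(\eta^{-5}m\ln^3(2m)+\eta^{-1}N_{gt}\ln(2N_{gt}/\eta)\big)$$
classical samples suffice for a minimizer of $\mathcal L(\mathbb P_\theta,\mathbb Q^n)$ to satisfy $\mathbb E\mathfrak R=O(\sqrt\eta)$ on every target.

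*Proof of Corollary 1.* We have $\mathfrak R\le2\sup_\theta|\mathcal L(\mathbb P_\theta,\mathbb Q^n)-\mathcal L(\mathbb P_\theta,\mathbb Q)|$. Passing to an $\eta$-net $\mathcal N$ changes the supremum by at most $2\eta$. Theorem 1 with $\delta=\eta$ bounds each bias by $2C\sqrt\eta$. One sample changes each empirical loss by at most $1/n$. The bounded-differences inequality therefore bounds the expected largest deviation from the mean by $\sqrt{\ln(2|\mathcal N|)/(2n)}$. Now use Eq. (8). $\square$

**Remark.** Evaluating a Lipschitz loss can be harder than choosing a good action, so Theorem 1 does not extend to all decision problems. Give two actions the losses $\mathrm{TV}(\mathbb Q,\{B\ge3/4\})$ and $\mathrm{TV}(\mathbb Q,\{B\le3/4\})$. Mixing $\mathbb Q$ with the uniform distribution or with a point mass shows that the wrong action costs $O(|B(\mathbb Q)-3/4|+D^{-1/2})$. Quantum samples thus achieve expected excess loss $O(m^{-1/2}+D^{-1/2})$. On the two cases in the proof of Theorem 2, the wrong action costs at least $1/32$, so $\sqrt D/4$ classical samples leave a constant excess.

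For $f$-divergences we can handle all learners, whether or not they evaluate the loss. A *bounded $f$-divergence* is $\mathcal L_f(\mathbb P,\mathbb Q)=\sum_x\mathbb P(x)f(\mathbb Q(x)/\mathbb P(x))$, where $f:[0,\infty)\to\mathbb R$ is continuous and convex, $f(1)=0$, and $f'(\infty)=\lim_{t\to\infty} f(t)/t$ is finite. A term with $\mathbb P(x)=0$ equals $f'(\infty)\mathbb Q(x)$. The *one-gate Ansatz* applies $\mathrm R_Y(\theta)$ to the first qubit and fixed Hadamard gates to the others.

**Theorem 3.**

(i) For $\mathcal L_{\rm Hel}$, any Ansatz and $\epsilon\in(0,1)$, some learner achieves $\mathbb E\mathfrak R\le\epsilon$ on every target from $O(\epsilon^{-4}N_{gt}\ln(2N_{gt}/\epsilon))$ quantum samples. For the one-gate Ansatz with $N\ge3$, every learner using at most $2^{N/2}/10$ classical samples has $\mathbb E\mathfrak R\ge1/30$ on some target.

(ii) Let $\mathcal L_f$ be a bounded $f$-divergence that is not a multiple of $\mathcal L_{\rm Hel}$. There are $\epsilon_f,c_f>0$ such that, for the one-gate Ansatz and all large $N$, every learner using at most $c_f2^N/N^3$ quantum samples has $\mathbb E\mathfrak R\ge\epsilon_f$ on some target.

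*Proof sketch.* The full proof is in SM B. Part (i) follows from standard tools, namely classical shadows [15] and a collision bound. For part (ii), we differentiate the loss in the model parameter. The derivative is determined by the first two moments of the target amplitudes only for the Hellinger loss. For every other loss, Lemma 1 gives two nearly indistinguishable ensembles that push the parameter in opposite directions. $\square$

Thus the superiority proposed in [4] is exponential for the loss chosen there. Dimension-independent generalization fails for every other bounded $f$-divergence, including those too rough for Theorem 1 to constrain.

## IV. Applications

### A. Certifying the expressivity of an Ansatz

Ref. [4] notes that a QCBM prepares a target well only if the target is close to the model class. Theorem 1 shows that measuring this closeness in total variation is hard, even though the relevant functional need not be symmetric or additive.

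**Corollary 2.** There are constants $\eta_0,c>0$ with the following property. Suppose an Ansatz can output a distribution whose probabilities are all at most $2^{-H}$, where $H\ge4$ and $N_{gt}\ln(2N_{gt})\le c\,2^H$. If $\varphi=\inf_\theta\mathrm{TV}(\mathbb P_\theta,\cdot)$ is $(m,\eta_0)$-evaluable, then $m=\Omega(2^H/H^3)$.

*Proof of Corollary 2.* Let $\mathbb Q$ be that distribution, so $\varphi(\mathbb Q)=0$. Draw $n=\lfloor2^H/8\rfloor$ samples $x_i$ from it. For any fixed $\mathbb P$,
$$1-\mathrm{TV}(\mathbb P,\mathbb Q^n)=\sum_x\min(\mathbb P(x),\mathbb Q^n(x))\le\frac1n\sum_{i=1}^n\min(n\mathbb P(x_i),1).$$
The summands are independent, lie in $[0,1]$ and have mean at most $n2^{-H}\le1/8$. For small $c$, Hoeffding's bound over a $1/8$-net gives $\mathbb E\varphi(\mathbb Q^n)\ge5/8$. Choose $\eta_0$ with $2C\sqrt{\eta_0}<5/8$. Theorem 1 with $\delta=\eta_0$ then forces $n<C\eta_0^{-5}m\ln^3(2m)$. $\square$

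In particular, every polynomial-size Ansatz that can output the uniform distribution requires $\Omega(2^N/N^3)$ quantum samples for this task.

### B. Access to the preparation circuit

Direct access can also mean the ability to run and reverse a circuit that prepares $|\mathbb Q\rangle$. Call a unitary $V$ on $N+1$ qubits a *preparation* of $\mathbb Q$ if $V|0^N\rangle|0\rangle$ equals $|\mathbb Q\rangle|0\rangle$ up to a global phase.

**Corollary 3.** Let $\varphi$ have modulus $\omega$. Suppose an algorithm making $T\ge1$ black-box calls to controlled $V$ and $V^\dagger$ estimates $\varphi(\mathbb Q)$ with mean error at most $\eta\in(0,1]$, for every $\mathbb Q$ and every preparation $V$. Then $\varphi$ is $(O(T^2/\eta),2\eta)$-evaluable, and Theorem 1 applies with these parameters.

*Proof of Corollary 3.* We use sample-to-query lifting [16] with a random phase, as in [17]. Let
$$|\chi_\beta\rangle=\big(|0^N\rangle|0\rangle-e^{i\beta}|\mathbb Q\rangle|1\rangle\big)/\sqrt2 .$$
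Then $(I\otimes X)(I-2|\chi_\beta\rangle\langle\chi_\beta|)$ is a preparation of $\mathbb Q$. Density-matrix exponentiation [18] implements a controlled reflection about an unknown pure state to diamond error $\zeta$ from $O(1/\zeta)$ copies. Hence $m=O(T^2/\eta)$ copies of $|\chi_\beta\rangle$ simulate the algorithm to total variation error $\eta$. We clip its output to $[0,1]$.

Averaged over uniform $\beta$, these copies form a mixture over $l\sim\mathrm{Bin}(m,1/2)$. Component $l$ is the uniform superposition of all placements of $l$ registers $|\mathbb Q\rangle|1\rangle$ among $m-l$ registers $|0^N\rangle|0\rangle$. The flag qubits make the placements orthogonal, so an isometry independent of $\mathbb Q$ produces this component from $|\mathbb Q\rangle^{\otimes l}$. $\square$

For Lipschitz losses, black-box circuit access therefore saves at most a near-quadratic factor, apart from the change of accuracy and factors polynomial in $1/\eta$. A quadratic saving does occur for total variation [19].

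## V. Discussions

The advantage of the pure-state quantum kernel in [4] depends on the square-root singularity of its loss at zero probability. Moving mass $\delta$ onto empty outcomes can change a quantum sample by $\sqrt\delta$. A loss that responds much less than this cannot track the coherence accurately on all targets, and Theorem 1 turns that mismatch into a classical estimator.

Our results require the quantum procedure to work on every target. They do not limit computational speedups, or advantages under a promise such as $\mathbb Q\in\{\mathbb P_\theta\}$. The error in Theorem 1 is optimal up to a constant, but we do not claim optimality for its factor $\delta^{-5}\ln^3(2m)$. Beyond $f$-divergences, it remains open which losses give an advantage to learners that never evaluate them.

## Supplementary Material

### SM A: Proof of Lemma 1

We first show that two matching moments can be extended to many, at a cost independent of their number.

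**Lemma 2.** There is a universal constant $C_1\ge1$ with the following property. Let $s,s'\in[0,b]$ be random variables with equal means and common second moment $q$. Let $L\ge2$ be an integer, $\delta\in(0,1]$ and $A=4C_1b/\delta$. Then there are $\tilde s,\tilde s'\in[0,AL^2]$, coupled to $s,s'$ respectively, whose moments agree up to order $L$ and which satisfy
$$\mathbb E|s^2-\tilde s^2|\le\delta q,\qquad\mathbb E|s'^2-\tilde s'^2|\le\delta q .$$

*Proof of Lemma 2.* Let $\ell_y$ be the Lagrange basis polynomials for the nodes $Y=\{j^2:0\le j\le L\}\cup\{2,3\}$. Let $M_y$ be the maximum of $|\ell_y|$ on the complex unit disc. We claim that, uniformly in $L$,
$$\sum_{y\in Y}(1+y^2)M_y\le C_1.\tag{A1}$$
In the following products, $i$ runs from $0$ to $L$. We have $\prod_i(1+i^2)\le4(L!)^2$. The product $\prod_{i\ne j}|i^2-j^2|$ equals $(L!)^2$ for $j=0$ and $(L-j)!(L+j)!/2$ for $j\ge1$, so it is at least $(L!)^2/2$. For $y=j^2$ this gives
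$$M_y\le\frac{12}{|(y-2)(y-3)|}\prod_{i\ne j}\frac{1+i^2}{|i^2-j^2|}\le\frac{96}{(1+y)\,|(y-2)(y-3)|}.$$
These bounds are summable against $1+y^2$ over all squares. For $y\in\{2,3\}$ we have $M_y\le4\prod_i(1+i^2)/|i^2-y|$, which is bounded because its factors are $1+O(i^{-2})$. This proves Eq. (A1).

Let $\mu,\nu$ be the laws of $s,s'$, and set $c_y=\int\ell_y(u/A)\,d(\mu-\nu)(u)$. By interpolation, every polynomial $p$ of degree at most $L$ satisfies
$$\int p\,d(\mu-\nu)=\sum_yc_y\,p(Ay).\tag{A2}$$
For $|z|\le1/2$, Cauchy's estimates show that $\ell_y(z)$ differs from its quadratic Taylor polynomial at $0$ by at most $2M_y|z|^3$. The measure $\mu-\nu$ annihilates quadratics, and $b/A\le1/2$. Since $\mathbb Es^3$ and $\mathbb Es'^3$ are at most $bq$, we get
$$|c_y|\le4M_y\,bq/A^3 .$$

Let $\sigma_+,\sigma_-$ be the positive and negative parts of the signed measure with mass $c_y$ at $Ay$. Eq. (A2) with $p=1$ shows that they have the same total mass $w$. By Eq. (A2), the probability measures
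$$\tilde\mu=\frac{\mu+\sigma_-}{1+w},\qquad\tilde\nu=\frac{\nu+\sigma_+}{1+w}$$
have equal moments up to order $L$. Obtain $\tilde s$ by replacing $s$, with probability $w/(1+w)$, by an independent draw from $\sigma_-/w$. Since $q\le A^2$,
$$\mathbb E|s^2-\tilde s^2|\le wq+\sum_y|c_y|A^2y^2\le A^2\sum_y(1+y^2)|c_y|\le\frac{4C_1bq}{A}=\delta q .$$
The same argument applies to $\tilde s'$. $\square$

*Proof of Lemma 1.* Set
$$M=32m\ln(1/\delta),\qquad J=\lceil\ln(250M/\delta)\rceil,\qquad L=2J,$$
and let $q_x=\mathbb Ea_x^2$. If a coordinate of $a$ or $a'$ is constant, the other vector has the same constant there, and we leave it unchanged. Apply Lemma 2 independently to all other coordinates, obtaining $\tilde a,\tilde a'$. Put $\tilde{\mathbb Q}=\mathbb Q_{\tilde a}$ and $\tilde{\mathbb Q}'=\mathbb Q_{\tilde a'}$.

We have $\mathbb E\|a^2-\tilde a^2\|_1\le\delta$, and likewise for $a'$. Eq. (3) therefore gives the two total variation bounds. Together with Markov's inequality, it also gives
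$$\Pr(\|\tilde a\|_2^2<\tfrac14)\le5\delta,\qquad\Pr(\|\tilde a'\|_2^2<\tfrac14)\le5\delta.\tag{A3}$$

*Passing to coherent states.* For $v\in[0,\infty)^D$ define
$$|\Phi_v\rangle=e^{-M\|v\|_2^2/2}\bigoplus_{l\ge0}\frac{(\sqrt M\,v)^{\otimes l}}{\sqrt{l!}} .$$
Measuring $l$ leaves $\mathrm{Poi}(M\|v\|_2^2)$ copies of $|\mathbb Q_v\rangle$. Keep $m$ of them if possible, and otherwise output a fixed state. This channel does not depend on $v$.

If $\|v\|_2^2\ge1/4$, the bound $\Pr(\mathrm{Poi}(\lambda)\le\lambda/2)\le e^{-\lambda/8}$ shows that the channel fails with probability at most $\delta$. By Eq. (A3), it fails with probability at most $6\delta$ on each ensemble. It therefore suffices to show that the two averaged coherent states differ by at most $\delta$ in trace norm.

Let $g$ be a standard real Gaussian variable, and regard $e_\alpha=e^{i\alpha g}$ as a unit vector in $L^2$. Then
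$$\langle\Phi_v|\Phi_{v'}\rangle=e^{-M\|v-v'\|_2^2/2}=\prod_x\langle e_{\sqrt Mv_x}|e_{\sqrt Mv'_x}\rangle .$$
Hence one isometry maps every $|\Phi_v\rangle$ to $\bigotimes_xe_{\sqrt Mv_x}$. By independence, the averaged states become products $\bigotimes_x\rho_x$ and $\bigotimes_x\rho'_x$. Their distance is at most $\sum_x\|\rho_x-\rho'_x\|_1$, and constant coordinates contribute zero.

*Comparing one coordinate.* On a nonconstant coordinate, the value $\alpha=\sqrt M\tilde a_x$ satisfies $\alpha^2\le16MA^2J^4$, where $A=4C_1b/\delta$. The same holds for $\tilde a'_x$. Moreover,
$$MJ^3=O\big(m\ln^3(2m)\ln^4(1/\delta)\big)=O\big(m\ln^3(2m)/\delta\big).$$
A sufficiently small universal $c_0$ thus ensures $2e\alpha^2/J\le e^{-2}$.

Let $p_\alpha=\sum_{l<J}(i\alpha g)^l/l!$. Taylor's theorem and $\mathbb Eg^{2J}\le2^JJ!$ give
$$\|e_\alpha-p_\alpha\|\le\frac{(2\alpha^2)^{J/2}}{\sqrt{J!}}\le\left(\frac{2e\alpha^2}{J}\right)^{J/2}\le\min\big(1,\;e^3\alpha^2e^{-J}\big).$$
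Consequently $\big\||e_\alpha\rangle\langle e_\alpha|-|p_\alpha\rangle\langle p_\alpha|\big\|_1\le3e^3\alpha^2e^{-J}$.

The operator $|p_\alpha\rangle\langle p_\alpha|$ is a polynomial in $\alpha$ of degree less than $L$, so its two averages coincide. Since $\mathbb E\tilde a_x^2$ and $\mathbb E\tilde a_x'^2$ are at most $2q_x$,
$$\|\rho_x-\rho'_x\|_1\le12e^3Me^{-J}q_x\le\delta q_x .$$
Summing over $x$ completes the proof. $\square$

### SM B: Proof of Theorem 3

For the one-gate Ansatz, put $\lambda=2\cos^2(\theta/2)\in[0,2]$. The model $\mathbb P_\lambda$ gives probability $\lambda/D$ to each string in the first half of the domain and $(2-\lambda)/D$ to each string in the second half.

We use one observation twice. Let $F$ be continuous and concave on $[0,2]$, and let $r=\max F-F$. Then $r\ge0$ and $r(\lambda)+r(2-\lambda)\ge2r(1)$. If two laws of the output $\hat\lambda$ are within $\zeta$ in total variation, integrating against their common part gives
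$$\mathbb E_+r(\hat\lambda)+\mathbb E_-r(2-\hat\lambda)\ge2(1-\zeta)\,r(1).\tag{B0}$$

*Part (i), quantum samples.* By [15], $O(\zeta^{-2}\ln(2S/\beta))$ copies of an unknown state suffice to estimate its fidelities with $S$ known pure states, each within $\zeta$, with probability at least $1-\beta$. Apply this to the nonnegative vectors $|\mathbb P_\theta\rangle$ over an $\epsilon$-net, with $\zeta=\epsilon^2$ and $\beta=\epsilon$. Clip the estimates to $[0,1]$ and take square roots. This estimates every loss on the net within $2\epsilon$. Choosing the smallest estimate gives $\mathbb E\mathfrak R\le8\epsilon$. Rescale $\epsilon$ and use Eq. (8).

*Part (i), classical samples.* Let $\mathbb Q$ spread mass $1/2$ uniformly over the first half, and mass $1/2$ uniformly over a random quarter of the second half. In the other ensemble, exchange the halves. The losses are $2-F(\lambda)$ and $2-F(2-\lambda)$, where
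$$F(\lambda)=\sqrt\lambda+\tfrac12\sqrt{2-\lambda},\qquad r(1)=(\sqrt{10}-3)/2>0.08 .$$
With $n\le\sqrt D/10$ samples, a collision has probability at most $\binom n2\frac5{2D}\le\frac1{80}$. Both sample laws are therefore within $1/80$ of a common law, which picks the halves by fair coins and then picks distinct uniform points in them. Eq. (B0) with $\zeta=1/40$ proves the claim.

*Part (ii): continuity of the loss.* Let $h(t)=f(0)+f'(\infty)t-f(t)$. This function is continuous and concave, with $h(0)=0$ and $h(t)/t\to0$ at infinity. It is therefore nondecreasing and subadditive. We have $\mathcal L_f=h(1)-\mathcal A$, where
$$\mathcal A(\mathbb P,u)=\sum_{x:\,\mathbb P(x)>0}\mathbb P(x)\,h\big(u_x/\mathbb P(x)\big).$$
For nonnegative vectors $u,u'$, subadditivity and Jensen's inequality give
$$|\mathcal A(\mathbb P,u)-\mathcal A(\mathbb P,u')|\le h(\|u-u'\|_1).\tag{B1}$$

*Two amplitude laws.* Let $\Gamma$ consist of $0$ and all $s>0$ such that $h$ is differentiable at $s^2$. On $\Gamma$ define $\xi(s)=h(s^2)-s^2h'(s^2)$, with $\xi(0)=0$. Then $0\le\xi(s)\le h(s^2)=o(s^2)$ as $s\to\infty$.

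Suppose $\xi$ agrees on $\Gamma$ with a polynomial of degree at most two. Then $\xi(s)=cs$ for some $c$, so $(h(t)/t)'=-ct^{-3/2}$ almost everywhere. Integrating to infinity gives $h(t)=2c\sqrt t$. This makes $\mathcal L_f=c\mathcal L_{\rm Hel}$, contrary to the assumption.

Hence some third divided difference of $\xi$ on four points of $\Gamma$ is nonzero. This divided difference is a signed measure that annihilates $1,s,s^2$. Normalizing its positive and negative parts gives two laws with the same first two moments and different means of $\xi$. If necessary, mix both with the same point mass, at $0$ or at a point of $\Gamma$ larger than 1, so that the second moment becomes 1. We obtain laws $\mu,\nu$ on a finite subset of $\Gamma$, depending only on $f$, with
$$\mathbb E_\mu s=\mathbb E_\nu s,\qquad\mathbb E_\mu s^2=\mathbb E_\nu s^2=1,\qquad\mathbb E_\mu\xi\ne\mathbb E_\nu\xi .$$
Define
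$$F(\lambda)=\frac\lambda2\,\mathbb E_\mu h\!\left(\frac{s^2}\lambda\right)+\frac{2-\lambda}2\,\mathbb E_\nu h\!\left(\frac{s^2}{2-\lambda}\right),$$
extended continuously to $[0,2]$. It is concave, and $F'(1)=\frac12(\mathbb E_\mu\xi-\mathbb E_\nu\xi)\ne0$. Thus $r(1)>0$.

*The hard targets.* Let $a_x=s_x/\sqrt D$, with independent $s_x$ drawn from $\mu$ on the first half and from $\nu$ on the second. Define $a'$ with the halves exchanged. Both vectors are $b$-admissible for $b=s_{\max}/\sqrt D$, where $s_{\max}$ is the largest support point.

Fix $\delta\le1/26$ with $4h(6\delta)\le r(1)/2$. For a small enough $c_f$, Lemma 1 applies whenever $m\le c_fD/N^3$. It yields targets $\tilde{\mathbb Q},\tilde{\mathbb Q}'$ on which the learner's two output laws are within $13\delta\le1/2$ in total variation.

As $N\to\infty$, the frequencies of the finitely many support points converge in each half. Hence $\mathbb E\sup_\lambda|\mathcal A(\mathbb P_\lambda,a^2)-F(\lambda)|\to0$ and $\mathbb E\|a^2-\mathbb Q_a\|_1\to0$. By Eq. (B1) and Lemma 1,
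$$\mathbb E\sup_\lambda|\mathcal A(\mathbb P_\lambda,\tilde{\mathbb Q})-F(\lambda)|\le h(6\delta)+o(1).$$
The same bound holds for $\tilde{\mathbb Q}'$ with $F(2-\lambda)$. By Eq. (B0), the expected generalization errors on the two ensembles sum to at least
$$r(1)-4h(6\delta)-o(1)\ge r(1)/2-o(1).$$
For large $N$, some fixed target therefore has $\mathbb E\mathfrak R\ge\epsilon_f:=r(1)/5$. $\square$
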